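# Copying and Collapse Begin at the Same Width in Conditional Diffusion Models with Random Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Overparameterized conditional diffusion models copy training samples at training conditions and return nearly identical samples at test conditions. Existing theory describes these effects through the losses of one denoising step, which leaves open when a sampler starts to show either of them. We derive the high-dimensional limit of the entire sampler for a random-feature model with $p$ features and $n$ training pairs, without assuming Gaussian equivalence. When the network is evaluated scale-equivariantly, the limit has three phases, separated by $p/n=1$ and

$$r_\star=1+\frac{\kappa}{2(1+\mathrm{SNR})}.$$

Here $\kappa$ depends only on the activation, and SNR measures how informative the condition is. For $p/n\le1$, the sampler converges to an output that depends on its seed. For $1<p/n<r_\star$, it does not converge at all as the noise level tends to zero. For $p/n>r_\star$, it forgets its seed at test conditions and, unless the SNR is very low, returns the training sample at training conditions. In Gaussian denoising, this last transition occurs exactly when the small-noise training loss crosses $1/2$.

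## 1 Introduction

Diffusion models (Ho et al., 2020) generate data by repeatedly applying a learned denoiser. Many applications also give the denoiser a condition, such as a caption or a low-resolution image. A training condition is then often paired with just one sample, and supplying it can make the model reproduce that sample (Carlini et al., 2023).

Kim and Lee (2026) introduced a solvable model of this setting and found two effects of width. At test conditions, the denoiser estimates the conditional mean better while losing its variance, which they call *malign generalization*. At training conditions, the training loss falls, and it falls sooner when the condition is informative.

Their analysis concerns one denoising step, at inputs drawn from the forward process. A sampler instead feeds the network its own outputs, so errors can be damped or amplified. Their divergence bound between the generated and empirical distributions carries a factor of the dimension, and it does not decide whether a model with a constant training loss copies.

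This leads to two questions: (i) Are copying and the loss of diversity separate effects of width, or a single event? (ii) At what width, and at what training loss, does a sampler started from noise begin to copy? Our contributions are as follows:

- Section 4.1 reduces the nonlinear sampler to a scalar Gaussian process, at both training and test conditions.
- Section 4.2 solves the long-time behavior of this process for the scale-equivariant network. Answering (i), copying and collapse begin at the same width $r_\star n$. Just below this width, the sampler has no small-noise limit.
- Section 4.3 treats the network without rescaling. It never copies below $r_\star n$, and the formula for $r_\star-1$ is asymptotically exact at high SNR.
- Section 4.4 expresses the threshold through the training loss. Answering (ii), the critical loss is $1/2$ in Gaussian denoising and $1/(2+\mathrm{SNR})$ in super-resolution.

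### 1.1 Related work

**Memorization and generalization.** George et al. (2026), Bonnaire et al. (2025) and Urfin et al. (2026) analyze unconditional random-feature scores at a fixed time. We take the conditional model and the scalar $\rho$ below from Kim and Lee (2026). Generated distributions are known for linear denoisers (Wang et al., 2026). The closest result on sampling is due to Latourelle-Vigeant et al. (2026). They show that, over a range of training times, trajectories of unconditional kernel models stay nearly orthogonal to the training data, so the sampler is asymptotically linear. In our setting the nonlinearity survives for two reasons: a training condition gives the input a constant overlap with a training pair, and finite width leaves a nonlinear error of constant size.

**Attractors and random networks.** Radhakrishnan et al. (2020) and Jiang and Pehlevan (2020) use the Jacobian to study whether training points of autoencoders are attractors. López Amado et al. (2026) take a related view of denoisers. Cohen and Lengyel (2025) find that stored patterns in recurrent networks lose local stability below the storage capacity. Our results follow the trajectory from noise, including at conditions where nothing is stored. Replacing a random network by a self-consistent Gaussian input, with a transition at unit gain, is the idea of Sompolinsky et al. (1988). Detecting instability by comparing two copies goes back to Derrida and Pomeau (1986).

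## 2 Preliminaries

**Diffusion process.** Let $a_t=e^{-t}$, $h_t=1-a_t^2$ and $\sigma_t^2=h_t/a_t^2$. We divide the Ornstein–Uhlenbeck state by $a_t$, so a noisy sample is $x+\sigma_t\epsilon$ with $\epsilon\sim\mathcal N(0,I)$.

Fix $\sigma_0>0$ and $\eta\in(0,1)$, and choose times $t_k$ with $\sigma_{t_k}^2=\sigma_0^2(1-\eta)^k$. From now on a subscript $k$ means time $t_k$. Given denoisers $D_k$ and a condition $y$, the ancestral sampler is

$$x^{k+1}=(1-\eta)x^k+\eta D_k(x^k,y)+\sqrt\eta\,\sigma_{k+1}\zeta^k,\qquad \zeta^k\sim\mathcal N(0,I). \tag{1}$$

We draw $x^0$ afresh from the population forward distribution given $y$.

**Conditional score matching.** For training pairs $(x_i,y_i)_{i\le n}$ with $x_i\in\mathbb R^d$, the training loss is

$$\mathcal L^k_{\rm train}=\frac1{dn\sigma_k^2}\sum_{i=1}^n\mathbb E_\epsilon\,|D_k(x_i+\sigma_k\epsilon,y_i)-x_i|^2 .$$

## 3 Problem setup

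### 3.1 Data model

Let $U_\star\in\mathbb R^{d\times d_y}$ have orthonormal columns, let $c\in[0,1]$, and let $d_y/d\to\psi_y\in(0,1]$. The training pairs are independent, with

$$y\sim\mathcal N(0,I),\qquad x\mid y\sim\mathcal N(By,\Sigma),\qquad B=cU_\star,\qquad \Sigma=I-BB^\top .$$

The average over the eigenvalues $\varsigma$ of $\Sigma$ is $\mathcal M[f]=\psi_yf(1-c^2)+(1-\psi_y)f(1)$. We assume that the residual variance

$$\tau^2:=\mathcal M[\varsigma]=\frac1{1+\mathrm{SNR}}$$

is positive. Gaussian denoising is the case $\psi_y=1$, and super-resolution is the case $c=1$.

### 3.2 Random-feature model

The first layer $W=[W_1\ W_2]\in\mathbb R^{p\times(d+d_y)}$ has independent standard Gaussian entries and is the same at every step. Its input is $z_k(x,y)=(a_kx/\sqrt{2d},\ y/\sqrt{2d_y})$. For an activation $\varrho$, put $\varphi_i=\varrho(Wz_k(x_i+\sigma_k\epsilon,y_i))$ and

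$$U_k=\frac1n\sum_i\mathbb E_\epsilon[\varphi_i\varphi_i^\top],\qquad V_k=\frac1n\sum_i\mathbb E_\epsilon[\varphi_i\epsilon^\top].$$

The ridge estimator of Kim and Lee, with ridge $\lambda>0$, gives

$$D_k(x,y)=x-\widehat A_k\,\varphi(z_k(x,y)),\qquad \widehat A_k=\sigma_kV_k^\top(U_k+\lambda)^{-1}.$$

We consider two ways of evaluating this trained model. Both have the form $\varphi(z)=\varrho_{|z|}(Wz)$:

- The *plain* network uses $\varrho_s(u)=\varrho(u)$.
- The *homogeneous* network uses $\varrho_s(u)=s\varrho(u/s)$. It is scale-equivariant, like the bias-free denoisers of Mohan et al. (2020).

Forward-process inputs satisfy $|z|\to1$, so the two networks have the same limiting training and test losses. They differ only when the sampler changes the norm of the input.

**Activation assumption.** The function $\varrho$ is odd, nonlinear and $C^1$, with bounded derivative. In orthonormal Hermite polynomials, $\varrho=\sum_j\mu_jH_j$ with $\mu_1\ne0$. Define

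$$v=\sum_{j\ge3}\mu_j^2,\qquad \Gamma(u)=\frac1v\sum_{j\ge3}\mu_j^2u^j,\qquad \kappa=\Gamma'(1)=\frac{\operatorname{Var}\varrho'(g)}{v},$$

where $g\sim\mathcal N(0,1)$. For $\tanh$, numerical integration gives $\kappa\approx3.56$.

**Proof techniques.** The sampler's inputs depend on $W$, so single-step formulas cannot simply be iterated. We show that products of the trained matrices have delocalized entries. This lets us embed the sampler in the message-passing scheme of Dudeja, Sen and Lu (2024). Its limit depends only on normalized traces, for which we prove Gaussian equivalence.

### 3.3 Quantities of interest

Fix $r>0$. The symbol $\operatorname{Lim}$ denotes three successive limits: first $d\to\infty$ in probability with $n/d\to\psi_n$ and $p/n\to r$, then $\psi_n\to\infty$, and then $\lambda\to0$. This is the regime of Kim and Lee's formula for the training loss.

Let $x^k$ and $\tilde x^k$ be two runs of (1) with the same model and condition and with independent seeds. We say that the sampler

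- *settles* if $\operatorname{Lim}d^{-1}|x^k-x^j|^2\to0$ as $k,j\to\infty$;
- *collapses* if $\operatorname{Lim}d^{-1}|x^k-\tilde x^j|^2\to0$ as $k,j\to\infty$;
- *copies* if, at the training condition $y_1$, $\Delta_k:=\operatorname{Lim}d^{-1}|x^k-x_1|^2\to0$.

At a given condition, copying implies collapse, and collapse implies settling.

## 4 Main results

### 4.1 The limit of the sampler

We first define the coefficients of the limit. Set

$$v_{kj}=v\,\Gamma\Big(\frac{1+a_ka_j}2\Big),\qquad v_k=v_{kk},\qquad S_k=v-v_k .$$

Define $\rho_k\in(0,1)$ and $m_k$ by

$$(1-\rho_k)S_k=v_k\rho_k(r-1+\rho_k),\qquad m_k(\varsigma)=\frac{\sigma_k^2}{\sigma_k^2+\rho_k\varsigma}. \tag{2}$$

Let $G_k\in\mathbb R^{p\times n}$ be jointly Gaussian centered matrices, independent across entries, with $\mathbb E[(G_k)_{ai}(G_j)_{ai}]=v_{kj}/n$. Put

$$G_k^\dagger=(G_k^\top G_k+S_k)^{-1}G_k^\top,\qquad \gamma_{kj}=\lim n^{-1}\operatorname{tr}(G_k^\dagger G_j^{\dagger\top}).$$

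The limiting state is a family $X=(X_\varsigma)$ of scalar random variables, one for each eigenvalue of $\Sigma$. These families form a Hilbert space $\mathcal H$ with $\langle X,X'\rangle=\mathcal M[\mathbb EX_\varsigma X'_\varsigma]$. The state $X^k$ stands for $x^k-By$. The training residual $x_1-By_1$ corresponds to $X_\star=\sqrt\varsigma\,\xi$, with $\xi$ standard Gaussian. The input is

$$z_k(X)=2^{-1/2}\big(1,\ a_k\sqrt{1-\tau^2},\ a_kX\big)\in\mathbb R^2\oplus\mathcal H .$$

With $b_j(s)=s^{-j}\mathbb E[\varrho_s(sg)H_j(g)]$, define

$$\ell(z)=\frac{b_1(|z|)}{\mu_1},\qquad R(z)=\bigoplus_{j\ge3}b_j(|z|)\,z^{\otimes j},\qquad \bar R_k=\bigoplus_{j\ge3}\mu_j\,z_k(X_\star)^{\otimes j}.$$

Thus $R(z)$ is the nonlinear part of a feature, and $\bar R_k$ is its noise average at the training pair, with $|\bar R_k|^2=v_k$. For the homogeneous network,

$$\ell=1,\qquad \langle R(z),R(z')\rangle=v\,|z||z'|\,\Gamma\Big(\frac{\langle z,z'\rangle}{|z||z'|}\Big). \tag{3}$$

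The *effective process* starts from $X^0=\sqrt{\varsigma+\sigma_0^2}\,\zeta_{-1}$. With $z^k=z_k(X^k)$ and $\ell_k=\ell(z^k)$, it follows

$$X^{k+1}=(1-\eta m_k\ell_k)X^k+\eta m_k\sqrt\varsigma\,(\omega_k\xi+N_k)+\sqrt\eta\,\sigma_{k+1}\zeta_k. \tag{4}$$

Here $\xi$ and the $\zeta_k$ are independent standard Gaussians. At a test condition $\omega_k=0$, and at the training condition

$$\omega_k=(1-\rho_k)\langle\bar R_k,R(z^k)\rangle/v_k .$$

The $N_k$ are centered, jointly Gaussian and independent of $\xi$ and the $\zeta_k$, with

$$\mathbb E[N_kN_j]=\gamma_{kj}\langle F_k,F_j\rangle,\qquad F_k=R(z^k)-\omega_k\bar R_k. \tag{5}$$

Different runs share $\xi$, have independent $\zeta$'s, and obey (5) across runs as well. The right side of (5) is an entrywise product of Gram matrices, so the process is well defined step by step.

**Theorem 4.1 (Limit of the sampler).** *For either network and either kind of condition,*

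$$\operatorname{Lim}d^{-1}\langle x^k-By,\ \tilde x^j-By\rangle=\langle X^k,\tilde X^j\rangle ,$$

*and the same holds within one run. At the training condition, $\Delta_k=|X^k-X_\star|^2$.*

In (4), the term $\omega_k\xi$ pulls the state toward the stored sample. The term $N_k$ is interference from the other training pairs. It depends on the current state through (5), and this feedback creates the threshold.

### 4.2 Copying and collapse

**Theorem 4.2 (Three phases).** *Consider the homogeneous network, with any $\sigma_0>0$ and $\eta\in(0,1)$. Let $r_\star=1+\kappa\tau^2/2$.*

1. *If $r\le1$, the sampler settles but does not collapse, at both training and test conditions.*
2. *If $1<r<r_\star$, the sampler does not settle, at either kind of condition.*
3. *If $r>r_\star$, the sampler collapses at test conditions, with*
$$\lim_{k\to\infty}\operatorname{Lim}\frac{|x^k-By|^2}{d}=\frac{\tau^2(2-\tau^2)}{2(r-1)-\tau^2}. \tag{6}$$
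*If also $\mathrm{SNR}>(\kappa-3)/4$, it copies at training conditions.*

For $\tanh$, the last condition is approximately $\mathrm{SNR}>0.14$. At the values $\mathrm{SNR}=4,16,64$ used by Kim and Lee, $r_\star\approx1.36,\ 1.10,\ 1.03$.

For $r>1$, the threshold is the point at which the gain

$$\Lambda=\frac{\kappa\tau^2}{2(r-1)}$$

equals one. Each factor has a meaning. A change in the state enters the input with squared weight $1/2$. The normalized nonlinear features stretch it by $\kappa$. Fitting $n$ residuals of variance $\tau^2$ with $rn$ features multiplies it by $\tau^2/(r-1)$. None of these factors depends on whether the condition was seen in training, which is why the two transitions coincide.

At $r=2$, the right side of (6) equals $\tau^2$. So if $r_\star<2$, a model with $p=2n$ has exactly the correct mean squared distance from the conditional mean, although it has no diversity.

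### 4.3 The plain network

**Proposition 4.3.** *The plain network does not copy if $r<r_\star$, at any SNR. Conversely, fix $\Lambda_0<1$, $\sigma_0$ and $\eta$. For all sufficiently large SNR, it copies whenever $r-1\ge(r_\star-1)/\Lambda_0$.*

Copying therefore needs about $\kappa n/(2\,\mathrm{SNR})$ features beyond the number of training pairs. This gives a quantitative form to Kim and Lee's finding that informative conditions are memorized at smaller widths.

### 4.4 Training loss and memorization

**Proposition 4.4.** *Let $L_0=\lim_k\operatorname{Lim}\mathcal L^k_{\rm train}$. For $r>1$,*

$$L_0=\mathcal M\Big[\frac{\kappa\varsigma}{2(r-1)+\kappa\varsigma}\Big].$$

*In Gaussian denoising, $r>r_\star$ if and only if $L_0<1/2$. In super-resolution, $r>r_\star$ if and only if $L_0<1/(2+\mathrm{SNR})$.*

Neither critical value depends on the activation. A model can copy with a training loss of $0.49$, while another can fail to copy with an arbitrarily small training loss.

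## 5 Conclusion

We derived the limit of the full sampler in a random-feature conditional diffusion model. For the homogeneous network, copying and collapse are one transition, which occurs when interference between training pairs stops amplifying perturbations.

**Limitations and future work.** First, the complete phase diagram is for the homogeneous network. For the plain network we prove Theorem 4.1 and Proposition 4.3, and we do not locate the transition at test conditions. We also leave open the exact copying threshold for $\mathrm{SNR}\le(\kappa-3)/4$.

Second, in the middle phase we prove non-convergence. At test conditions the trajectory stays bounded when $1<\Lambda<\kappa$ (Appendix C.3). We expect its motion to be chaotic, but do not prove this.

Third, the first layer is shared across steps. Kim and Lee's sampling experiments redraw it at each step, so our theorems do not describe those experiments. We report no experiments of our own.

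Fourth, the number of steps grows after the dimension, the data are Gaussian, and the activation is odd.

# Appendix

## A Notation and conventions

We write $|\cdot|$ for Euclidean and Hilbert norms. The symbol $\|\cdot\|$ is the operator norm of a matrix or the $L^2$ norm of a scalar random variable. The entrywise product is $\circ$. By rotation we take $U_\star=[I;0]$.

In Appendix B the number of steps is fixed, and $\psi_n$ is large enough that $r\psi_n>2$. The ridge $\lambda$ is positive until the last step. Accordingly, we use $S_k=v-v_k+\lambda$ there when computing $\rho_k$, $m_k$ and $\gamma_{kj}$. We put $M_k=m_k(\Sigma)$.

## B Proof of the limit of the sampler

### B.1 Removing one training pair

Let $\bar\varphi_k=\mathbb E_\epsilon\varphi_1$. The Gaussian Poincaré inequality gives $\|\operatorname{Cov}_\epsilon\varphi_1\|\le C\|W\|^2/d=O(1)$, and hence $\|\mathbb E_\epsilon[\varphi_1\epsilon^\top]\|=O(1)$. Up to $O(1/n)$ in operator norm, the first pair therefore contributes $\bar\varphi_k\bar\varphi_k^\top/n$ to $U_k$ and nothing to $V_k$.

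From now on, let $U_k$ and $V_k$ omit this pair, and put $Q_k=(U_k+\lambda)^{-1}$ and $A_k=\sigma_kV_k^\top Q_k$. By the Sherman–Morrison formula, every vector $\varphi$ satisfies

$$\widehat A_k\varphi=A_k(\varphi-\widehat\omega_k\bar\varphi_k)+O(|\varphi|/n),\qquad \widehat\omega_k=\frac{\bar\varphi_k^\top Q_k\varphi}{n+\bar\varphi_k^\top Q_k\bar\varphi_k}. \tag{B.1}$$

The pair $(x_1,y_1)$ is independent of $W$, $A_k$ and $Q_k$. A test condition is the same problem with $\widehat\omega_k=0$. The difference between $n-1$ and $n$ does not affect any limit.

### B.2 Delocalization and Gaussian equivalence

Let $\mathsf O=W(W^\top W)^{-1/2}$. Call a matrix *admissible* if it is a fixed linear combination of products of the following matrices and their transposes: $I_p$, $W/\sqrt d$, $\mathsf O$, $Q_k$, $V_k$, $B$, functions of $\Sigma$, and the embeddings of $\mathbb R^d$ and $\mathbb R^{d_y}$ in $\mathbb R^{d+d_y}$.

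Let $\bar Z_k$ have columns $z_k(x_i,y_i)$, and take the matrices $G_k$ of Section 4.1 independent of $W$ and the data. The *surrogate* of an admissible matrix is obtained by substituting

$$V_k=\mu_1\sqrt{\frac{h_k}{2d}}\,W_1,\qquad U_k+\lambda=\Big(\frac{\mu_1W\bar Z_k}{\sqrt n}+G_k\Big)\Big(\frac{\mu_1W\bar Z_k}{\sqrt n}+G_k\Big)^{\!\top}+V_kV_k^\top+S_k. \tag{B.2}$$

At a single time, this is the equivalent model used by Kim and Lee.

**Lemma B.1.** *Let $\Psi\in\mathbb R^{p\times p}$ be admissible.*

1. *With probability tending to one, $\|\Psi\|\le C$, and all entries of $\Psi^\circ:=\Psi-p^{-1}(\operatorname{tr}\Psi)I$ have modulus at most $d^{-1/2}\log d$.*
2. *The normalized traces of $\Psi$ and its surrogate converge in probability to the same constant.*

*Proof.* We condition on the data and use Lipschitz concentration, as in Louart et al. (2018). Let $\mathsf L$ be the $L^2$ space of functions of a uniform index $i$ and the noise $\epsilon$. Let $\mathsf P$ be the average over $\epsilon$, and write $z=z_k(x_i+\sigma_k\epsilon,y_i)$.

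A row $w$ of $W$ defines $\phi_k(w)=\varrho(w^\top z)\in\mathsf L$. If $\Phi_k$ has these $p$ columns, then $U_k=\Phi_k^*\Phi_k$ and $V_k=\Phi_k^*\iota$, where $\iota:u\mapsto u^\top\epsilon$ is an isometry. With high probability the second-moment matrix of $z$ has norm $O(1/d)$. So $\phi_k$ is odd and $O(d^{-1/2})$-Lipschitz.

Thus $\mathsf P\Phi_k$ is an $n\times p$ matrix with independent centered columns of sub-Gaussian norm $O(d^{-1/2})$. Also, $\|(I-\mathsf P)\Phi_k\|\le C\|W\|/\sqrt d$ by Poincaré's inequality. Outside an event of exponentially small probability, $\|\Phi_k\|$ is therefore bounded, and the singular values of $W/\sqrt d$ are bounded above and below.

**Delocalization.** On this good event, $W\mapsto\Psi$ is $O(d^{-1/2})$-Lipschitz in Frobenius norm. Extend each entry to a Lipschitz function of all $W$. Gaussian concentration and a union bound put every entry within $\frac12d^{-1/2}\log d$ of its median.

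Since $\varrho$ is odd, a signed permutation of the rows of $W$ conjugates $\Psi$. The off-diagonal entries therefore have median zero, and the diagonal entries have a common median. This proves part 1.

**Covariances.** Put $\varrho_\perp(u)=\varrho(u)-\mu_1u$ and $g_k(w)=\varrho_\perp(w^\top z)\in\mathsf L$. For two inputs with cosine $u$, Mehler's formula gives

$$|\mathbb E_w\varrho_\perp(w^\top z)\varrho_\perp(w^\top z')|\le C\big||z|-1\big|\,\big||z'|-1\big|\,|u|+C|z||z'||u|^3 .$$

For different training pairs, this is $O(d^{-3/2})$ in $L^2$ over the data and noise. For the same pair at times $k,j$ with independent noises, the expectation tends to $v_{kj}$ in $L^2$. The operator $\mathsf P/n$ has kernel $\mathbf 1\{i=i'\}$. Hence, in probability,

$$\Big\|\mathbb E[g_k\otimes g_j]-\frac{v_{kj}}n\mathsf P\Big\|_{\rm HS}=o(d^{-1/2}),\qquad \Big\|\mathbb E\Big[g_k\otimes\frac w{\sqrt d}\Big]\Big\|_{\rm HS}=o(d^{-1/2}). \tag{B.3}$$

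The second bound uses $|\mathbb E_w[w\varrho_\perp(w^\top z)]|\le C\big||z|-1\big|$.

**Removing the noise-dependent part.** By (B.3), the covariance $\tilde K$ of $\tilde g=(I-\mathsf P)g_k$ has Hilbert–Schmidt norm $o(d^{-1/2})$. The covariance $K$ of $\phi_k$ has operator norm $O(1/d)$ and bounded trace, so $\|K\|_{\rm HS}=O(d^{-1/2})$. For independent rows $w,w'$,

$$\mathbb E\langle\tilde g(w),\phi_k(w')\rangle^2=\operatorname{tr}(\tilde KK)=o(1/d),\qquad \mathbb E|\iota^*\tilde g(w)|^2\le\sqrt d\,\|\tilde K\|_{\rm HS}=o(1).$$

The first bound also holds with $\tilde g(w')$ in place of $\phi_k(w')$. Deleting $\tilde g$ from each feature thus changes $V_k$ and the off-diagonal part of $U_k$ by $o(\sqrt d)$ in Frobenius norm.

A diagonal entry of $U_k$ decreases by $|\phi_k|^2-|\phi_k-\tilde g|^2$. This has variance $O(1/d)$ by Poincaré's inequality, and its mean tends to $(\mu_1^2+v)-(\mu_1^2+v_k)$. So, without changing limiting traces, we may use (B.2) with the rows of $G_k$ replaced by the vectors $\mathsf Pg_k(w_a)$, written in the natural orthonormal basis.

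**Replacing the rows.** The vectors $\beta_a=(w_a/\sqrt d,(\mathsf Pg_k(w_a))_k)$ are independent, centered, $O(d^{-1/2})$-Lipschitz images of Gaussians, in dimension $O(d)$. By (B.3), their covariance is within $o(1)$ in trace norm of that of the surrogate rows.

Approximate the inverses and inverse square roots by polynomials. It then suffices to compare traces $\operatorname{tr}(\mathsf ST_1\cdots\mathsf ST_q)$, where $\mathsf S=\sum_a\beta_a\beta_a^\top$ and the $T_i$ are bounded and depend only on the data.

Replace the rows by surrogate rows one at a time. The contribution of $\beta_a$ is a polynomial in quadratic forms $\beta_a^\top T\beta_a$, where $T$ is independent of $\beta_a$ and $\|T\|$ has bounded moments. Each form has bounded moments and, by Poincaré's inequality, is within $O(d^{-1/2})$ of $\operatorname{tr}(T\operatorname{Cov}\beta_a)$ in $L^2$. Each replacement therefore changes the expected trace by $o(1)$, uniformly in $a$. The total change is $o(d)$.

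The normalized traces concentrate as in part 1. For the surrogate, Wick's formula shows that they converge to constants. ∎

### B.3 Large aspect ratios

In this subsection, $O(\cdot)$ and $o(\cdot)$ refer to operator norms as $d\to\infty$ and then $\psi:=\psi_n\to\infty$.

**Lemma B.2.** *For the surrogate, $A_k$, $A_kW/\sqrt d$ and $W^\top Q_kW/d$ are $O(1)$. Moreover,*

$$\mu_1A_kWz_k(x,y)=M_k(x-By)+o(1)(|x|+|y|), \tag{B.4}$$

$$A_kA_j^\top=\gamma_{kj}M_k\Sigma M_j+o(1),\qquad \frac1n\operatorname{tr}Q_k\to\frac{1-\rho_k}{v_k\rho_k}. \tag{B.5}$$

*Proof.* We omit $k$ where possible. Put

$$\mathsf W=W/\sqrt p,\qquad Z=\mu_1\sqrt{p/n}\,\bar Z,\qquad E=\mu_1\sqrt{hp/2d}\,[I;0].$$

Then $\mathsf W^\top\mathsf W=I+o(1)$, $V=\mathsf WE$ and $G=O(1)$. The eigenvalues of $ZZ^\top+EE^\top$ are of order $\psi$, because the noisy input has a nonsingular covariance. By (B.2) and the triangle inequality,

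$$U+\lambda\succeq c_0(I+\psi\mathsf W\mathsf W^\top)$$

for some $c_0>0$. Also $\|V^\top Q^{1/2}\|\le1$. So $\tilde A=V^\top Q$ is $O(1)$ and $T=\tilde A\mathsf W$ is $O(\psi^{-1/2})$. The three norm bounds follow.

With $\mathcal E=TZ+\tilde AG$, the identity $\tilde A(U+\lambda)=V^\top$ reads

$$\big[\mathcal EZ^\top+(TE-I)E^\top\big]\mathsf W^\top+\mathcal EG^\top+S\tilde A=0. \tag{B.6}$$

Let $P_\perp$ project onto the orthogonal complement of the range of $W$, and let $G_\perp=P_\perp G$. Multiplying (B.6) by $P_\perp$ gives $\mathcal EG_\perp^\top+S\tilde AP_\perp=0$. Since $\tilde A=\tilde AP_\perp+o(1)$, we obtain

$$\mathcal E=TZ\,S(G_\perp^\top G_\perp+S)^{-1}+o(1),\qquad \tilde A=-TZG_\perp^\dagger+o(1). \tag{B.7}$$

We use a standard consequence of concentration on the orthogonal group and a net argument. If a bounded random $n\times n$ matrix is invariant in law under orthogonal conjugation, its compression to an independent subspace of dimension $O(d)$ is its normalized trace times $I$, up to $O(\sqrt{d/n})$. This applies to $S(G_\perp^\top G_\perp+S)^{-1}$ and to $G_{\perp,k}^\dagger G_{\perp,j}^{\dagger\top}$. Since $G-G_\perp$ has rank $O(d)$, their normalized traces tend to $\rho$ and $\gamma_{kj}$. Indeed, the first equation in (2) is the Marchenko–Pastur equation for the first trace.

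By (B.6), the bracket in that equation is $O(1)$. Therefore

$$T(\rho ZZ^\top+EE^\top)=E^\top+o(\sqrt\psi).$$

Write $\mu_1AWz(x,y)=L_xx+L_yy$. Then $TE=L_x$, and $\sigma TZ$ has columns $(L_xx_i+L_yy_i)/\sqrt n$. The sample covariance of $(x,y)$ converges in operator norm. After rescaling, the last display is thus, up to $o(1)$, the normal equation of the strongly convex problem

$$\min_{L_x,L_y}\ \rho\,\mathbb E|L_xx+L_yy|^2+\sigma^2\|L_x-I\|_F^2 .$$

Its solution is $L_x=M$ and $L_y=-MB$. This proves (B.4).

Let $\Xi$ have columns $(x_i-By_i)/\sqrt n$, so that $\Xi\Xi^\top=\Sigma+o(1)$. By (B.7), $A=-M\Xi G_\perp^\dagger+o(1)$, and compression gives the first part of (B.5). Finally, $U+\lambda$ differs from $GG^\top+S$ by rank $O(d)$. Hence $n^{-1}\operatorname{tr}Q\to(\rho+r-1)/S$, which is the stated value by (2). ∎

### B.4 State evolution

We use the following special case of Theorem 2 of Dudeja, Sen and Lu (2024).

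> Let $\Psi_1,\dots,\Psi_T$ be deterministic $p\times p$ matrices of bounded norm, with $p^{-1}\operatorname{tr}(\Psi_s\Psi_t^\top)\to\Omega_{st}$. Suppose the entries of $\Psi_s$ and $(\Psi_s\Psi_t^\top)^\circ$ are $O(p^{-1/2+\varepsilon})$ for every $\varepsilon>0$. Let $\mathsf D$ be a diagonal matrix of independent uniform signs, and let $\mathsf A$ be an independent standard Gaussian matrix with $p$ rows and a fixed number of columns. For fixed Lipschitz functions $f_t$ applied row by row, define
> $$w^t=\mathsf D\Psi_t\mathsf D\,f_t(w^1,\dots,w^{t-1};\mathsf A).$$
> Let $\mathsf w^t$ be centered jointly Gaussian scalars, independent of a row of $\mathsf A$, with $\mathbb E[\mathsf w^s\mathsf w^t]=\Omega_{st}\mathbb E[\mathsf f_s\mathsf f_t]$. Here $\mathsf f_t$ is $f_t$ evaluated at these scalars and that row. Assume the *divergence-free* condition $\mathbb E[\mathsf w^s\mathsf f_t]=0$ for all $s,t$. Then the empirical law of the rows of $(w^1,\dots,w^T,\mathsf A)$ converges in probability, in Wasserstein-2 distance, to the joint law of these variables.

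*Proof of Theorem 4.1.* Replacing $W$ by $\mathsf DW$ preserves its law and conjugates every admissible $p\times p$ matrix. Condition on $W$ and the data, and pass to subsequences along which Lemma B.1 holds almost surely. The cited theorem then applies to iterations that use the matrices $\Psi^\circ$ with $\Psi$ admissible.

Call $f\in\mathbb R^p$ a *source* if it is a Lipschitz function of earlier iterates and $\mathsf A$, and its scalar limit $\mathsf f$ is uncorrelated with those iterates. By Gaussian conditioning, $\mathsf f$ is then uncorrelated with later iterates too. Adding the iterate $\Psi^\circ f'$ shows that any two sources satisfy

$$d^{-1}f^\top\Psi f'\to\big(\lim d^{-1}\operatorname{tr}\Psi\big)\,\mathbb E[\mathsf f\mathsf f']. \tag{B.8}$$

Call a vector *represented* if it equals $\sum_l\Theta_lf_l$ up to an error of norm $o_{\mathbb P}(\sqrt d)$, with sources $f_l$ and admissible coefficients $\Theta_l$. By (B.8), normalized inner products of represented vectors converge.

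**Fixed aspect ratios.** The columns of $\mathsf A$ are sources. Applying $\mathsf O^\top$ to them gives standard Gaussian vectors independent of $W$ and the other training pairs. We can therefore realize $y$, $x_1$, $x^0$ and all $\zeta^k$ as represented vectors.

We show by induction that every $x^k$ is represented. If it is, then the norm of its input converges to some $s\ge2^{-1/2}$, and we may replace $\varrho_{|z|}$ by $\varrho_s$. Since the rows of $W_1$ have norm $\sqrt d+O_{\mathbb P}(1)$, we may also replace $\bar\varphi_k$ by $\bar\varrho(Wz_k(x_1,y_1))$, where $\bar\varrho(u)=\mathbb E\varrho(u+\sqrt{h_k/2}\,g)$.

Number all these evaluations in order. Evaluation $i$ applies a Lipschitz $C^1$ function $\varrho_{(i)}$ to $Wz_{(i)}$, where $\sqrt d\,z_{(i)}=\sum_l\Theta_{il}f_l$. Write

$$Wz_{(i)}=u_i+\sum_l\theta_{il}f_l,\qquad u_i=\sum_l\Big(\frac{W\Theta_{il}}{\sqrt d}\Big)^{\!\circ}f_l,\qquad \theta_{il}=\lim\frac1p\operatorname{tr}\frac{W\Theta_{il}}{\sqrt d}.$$

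Each summand of $u_i$ is a new iterate. Define

$$f_{(i)}=\varrho_{(i)}\Big(u_i+\sum_l\theta_{il}f_l\Big)-\sum_{j\le i}c_{ij}u_j .$$

The first term is a function of $u_1,\dots,u_i$ and $\mathsf A$, and $c_{ij}$ is its expected partial derivative in $u_j$ under the limit law. Gaussian integration by parts shows that $f_{(i)}$ is a source. Moreover,

$$\varrho_{(i)}(Wz_{(i)})=f_{(i)}+\sum_{j\le i}c_{ij}\Big(Wz_{(j)}-\sum_l\theta_{jl}f_l\Big), \tag{B.9}$$

so the feature vector is represented. By (B.8), $\widehat\omega_k$ converges to a constant. By (B.1) and (1), $x^{k+1}$ is represented. The errors remain $o_{\mathbb P}(\sqrt d)$ because the matrices are bounded and the functions are Lipschitz.

**Large aspect ratios.** The limits just obtained depend on the matrices only through normalized traces. By Lemma B.1, we may evaluate them with surrogates. The number of sources does not depend on $\psi$.

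Suppose inductively that the coefficients of all earlier states are $O(1)$, and that their inner products tend to those of the effective process. The matrix $W\Theta_{il}/\sqrt d$ has rank $O(d)$ and norm $O(\sqrt\psi)$, so $\theta_{il}=O(\psi^{-1/2})$. Since $W^\top W/p=I+o(1)$,

$$\mathbb E[\mathsf u_i\mathsf u_j]=\langle z_{(i)},z_{(j)}\rangle+o(1).$$

The Lipschitz constants of the sources stay bounded. Hence $c_{ij}\to0$ for $j<i$. The coefficient $c_{ii}$ tends to $\mu_1\ell_k$ for a sampler input and to $\mu_1$ for $\bar\varphi_k$. Up to $o(1)$ in $L^2$, the variable $\mathsf f_{(i)}$ is therefore the nonlinear Hermite part of $\varrho_{(i)}(\mathsf u_i)$. By Mehler's formula, these sources have the limiting inner products of $R(z^k)$ and $\bar R_k$. They also become uncorrelated with $\mathsf A$.

Write $f^k$ and $\bar f^k$ for the two sources created at step $k$. The terms $Wz_{(j)}$ in (B.9) do not contribute to the limit of $n^{-1}\bar\varphi_k^\top Q_k\varphi$, because $W^\top Q_kW/n=O(1/\psi)$. By (B.5) and (B.8),

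$$\widehat\omega_k\to\frac{(1-\rho_k)\langle\bar R_k,R(z^k)\rangle/(v_k\rho_k)}{1+(1-\rho_k)/\rho_k}=\omega_k .$$

By (B.1), (B.4) and (B.9), up to coefficients of norm $o(1)$,

$$\widehat A_k\varphi=\ell_kM_k(x^k-By)-\omega_kM_k(x_1-By_1)+A_k(f^k-\omega_k\bar f^k).$$

The omitted terms are negligible by (B.8), since their coefficients have rank at most $d$. By (B.5) and (B.8), the last term has the same limiting inner products as $-m_k\sqrt\varsigma N_k$, including after multiplication by functions of $\Sigma$. It is asymptotically orthogonal to functions of $\Sigma$ applied to $By$, $x_1$, $x^0$ and the $\zeta^j$.

Substitution into (1) gives (4) and closes the induction. Several runs are handled by listing all their evaluations. Finally, finitely many steps of (4) depend continuously on $\lambda\ge0$, since $v-v_k>0$. ∎

## C Proofs of the phase diagram

### C.1 Coefficients and the case $r\le1$

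As $k\to\infty$, $S_k\sim\kappa v\sigma_k^2/2$. Since $G_k^\dagger G_k^{\dagger\top}\preceq(G_k^\top G_k+S_k)^{-1}$, we have $\gamma_{kk}\le\rho_k/S_k$. For $r>1$,

$$\rho_k^2\le\frac{S_k}{v_k},\qquad \frac{\rho_k}{\sigma_k^2}\to\frac\kappa{2(r-1)},\qquad \gamma_{kk}\le\frac1{v_k(r-1)},\qquad \lim_{k,j\to\infty}\gamma_{kj}=\frac1{v(r-1)}. \tag{C.1}$$

The first two facts follow from (2). The third is the inverse Wishart trace $n^{-1}\operatorname{tr}(G_k^\top G_k)^{-1}\to1/(v_k(r-1))$. For the fourth, the limiting norm of $G_k-G_j$ tends to zero as $k,j\to\infty$, while the least singular values stay bounded below. In particular, $m_k$ has a positive limit when $r>1$.

For both networks, $|\ell|\le C$ and $|R(z)|\le C|z|$. Hence $|\omega_k|+|F_k|\le C(1+|X^k|)$.

*Proof of Theorem 4.2(1).* For $r\le1$, (2) gives $(1-\rho_k)S_k\le v\rho_k^2$, so $\rho_k\ge c_0\sigma_k$ for some $c_0>0$. For $\varsigma>0$, it follows that $m_k=O(\sigma_k)$ and $m_k\sqrt{\gamma_{kk}}=O(\sigma_k^{1/2})$. Thus

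$$\|X^{k+1}_\varsigma-X^k_\varsigma\|\le C\sigma_k^{1/2}(1+|X^k|).$$

For $\varsigma=0$, the homogeneous recursion contracts by $1-\eta$ and tends to zero. Since $\sum_k\sigma_k^{1/2}<\infty$, the process is bounded and converges.

Fix $\varsigma>0$ and a large $K$. The coefficient of $\zeta_K$ in $X^k_\varsigma$ is

$$\sqrt\eta\,\sigma_{K+1}\prod_{K<j<k}(1-\eta m_j\ell_j),$$

which stays bounded away from zero. The variable $\zeta_K$ is independent of all other terms, of $\xi$ and of the second run. So the sampler neither collapses nor copies. This last argument also applies to the plain network. ∎

### C.2 The middle phase

**Lemma C.1.** *Let $r>1$ and $\Lambda>1$. For the homogeneous network, $X^k$ does not converge. For the plain network, it does not converge to $X_\star$.*

*Proof.* Suppose otherwise. In both cases $\ell_k\to1$. Fix a large $K$. Construct a second copy $\tilde X$ with the same $\xi$ and the same $\zeta$'s, except for an independent $\tilde\zeta_K$, using (5) across the copies.

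The copies agree up to step $K$ and are exchangeable. They therefore have the same $\ell_k$ and $\omega_k$. For $k\ge K$, both stay within $o(1)$ of $X^K$ as $K\to\infty$. All indices below exceed $K$.

The difference $\delta^k=X^k-\tilde X^k$ satisfies

$$\delta^k=\pi_k\delta^{K+1}+\sqrt\varsigma\sum_{j<k}L_{kj}(N_j-\tilde N_j), \tag{C.2}$$

where

$$\pi_k=\prod_{K<i<k}(1-\eta m_i\ell_i),\qquad L_{kj}=\eta m_j\prod_{j<i<k}(1-\eta m_i\ell_i).$$

These coefficients are positive for large $K$. The variable $\delta^{K+1}=\sqrt\eta\,\sigma_{K+1}(\zeta_K-\tilde\zeta_K)$ is independent of the $N$'s. The Gram matrix $\mathsf C_{kl}=\langle\delta^k,\delta^l\rangle$ has bounded entries. We show that this is impossible.

**A lower bound on the interference.** Write $z^k=e_k+u_k$ and $\tilde z^k=e_k-u_k$. Exchangeability gives $\langle e_k,u_l\rangle=0$ for all $k,l$. Also, $4\langle u_k,u_l\rangle=a_ka_l\mathsf C_{kl}/2$.

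Expand $F_k-\tilde F_k=R(z^k)-R(\tilde z^k)$ in tensor products of $e_k$ and $u_k$. The terms with exactly one factor $u$ are orthogonal to all other terms, at all times. Keeping only these, the Schur product theorem gives $\operatorname{Cov}(N-\tilde N)\succeq\Theta\circ\mathsf C$, where

$$\Theta_{kl}=\tfrac12a_ka_l\gamma_{kl}\sum_{j\ge3}j\,b_j(|z^k|)\,b_j(|z^l|)\,\langle e_k,e_l\rangle^{j-1}$$

is positive semidefinite.

The sum is the covariance of $\varrho'_{|z^k|}(g_k)$ and $\varrho'_{|z^l|}(g_l)$, for centered Gaussians with variances $|z^k|^2,|z^l|^2$ and covariance $\langle e_k,e_l\rangle$. Their correlation tends to one, and in the plain case $|z^k|\to1$. So the sum tends to $\kappa v$, and by (C.1), $\Theta_{kl}\to\kappa/(2(r-1))$ uniformly as $K\to\infty$.

Put $\vartheta_k=\Theta_{k,K+1}/\Theta_{K+1,K+1}^{1/2}$. The Cauchy–Schwarz inequality gives $\Theta\succeq\vartheta\vartheta^\top$, and hence

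$$\operatorname{Cov}(N-\tilde N)\succeq\operatorname{diag}(\vartheta)\,\mathsf C\,\operatorname{diag}(\vartheta).$$

**Amplification.** Insert this bound into (C.2), and apply Jensen's inequality to the averages over $\varsigma$. We obtain

$$\mathsf C\succeq\bar\pi\bar\pi^\top+T\mathsf CT^\top,\qquad \bar\pi=\|\delta^{K+1}\|\,\mathcal M[\pi],\qquad T=\tau^{-1}\mathcal M[\varsigma L]\operatorname{diag}(\vartheta).$$

The matrix $T$ is lower triangular with nonnegative entries. Iterating on finite leading blocks gives $\mathsf C\succeq(T^i\bar\pi)(T^i\bar\pi)^\top$ for every $i$.

For $s\in(0,1)$, as $K\to\infty$ and uniformly in $j$,

$$\sum_{k>j}s^{k-j}L_{kj}\to\frac{s\eta m_\infty}{1-s(1-\eta m_\infty)} .$$

The right side tends to one as $s\to1$, and $\tau\vartheta_j\to\sqrt\Lambda>1$. We can thus choose $s<1$, $K$ and $q>1$ such that the vector $\alpha_k=s^k$ satisfies $\alpha^\top T\ge q\alpha^\top$ entrywise. Then

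$$\alpha^\top\mathsf C\alpha\ge(\alpha^\top T^i\bar\pi)^2\ge q^{2i}(\alpha^\top\bar\pi)^2\to\infty .$$

This contradicts the boundedness of $\mathsf C$, since $\alpha$ is summable. ∎

This proves Theorem 4.2(2). Together with Appendix C.1, it also proves the first claim of Proposition 4.3.

### C.3 Collapse at test conditions

Let $r>1$ and $J_k=\omega_k\xi+N_k$. Write $X^k=P^k+\sqrt\varsigma\,Y^k$, where $P^0=X^0$, $Y^0=0$ and

$$P^{k+1}=(1-\eta m_k\ell_k)P^k+\sqrt\eta\,\sigma_{k+1}\zeta_k,\qquad Y^{k+1}=(1-\eta m_k\ell_k)Y^k+\eta m_kJ_k .$$

For the homogeneous network, $\ell_k=1$ and $m_{\min}:=\inf_{k,\varsigma}m_k>0$, so $|P^k|\to0$.

For a scalar variable $J$, put $\mathcal Y_k=\tau\max_\varsigma\|Y^k_\varsigma-J\|$. Then $|X^k-\sqrt\varsigma J|\le|P^k|+\mathcal Y_k$. For $q<1$, the triangle inequality gives

$$\tau\|J_k-J\|\le q|X^k-\sqrt\varsigma J|+\varepsilon_k\quad\Longrightarrow\quad \mathcal Y_{k+1}\le\big(1-\eta m_{\min}(1-q)\big)\mathcal Y_k+|P^k|+\varepsilon_k. \tag{C.3}$$

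Also, $1-\Gamma(u)\le\kappa(1-u)$ on $[-1,1]$. By (3), inputs with norms $s,s'$ and cosine $u$ satisfy

$$|R(z)-R(z')|^2=v\big[(s-s')^2+2ss'(1-\Gamma(u))\big]\le\kappa v|z-z'|^2. \tag{C.4}$$

At a test condition, (C.1) gives

$$\tau\|N_k\|\le\big(\sqrt{\Lambda/\kappa}+o(1)\big)|X^k|+C.$$

By (C.3) with $J=0$, the process is bounded whenever $\Lambda<\kappa$.

Now let $\Lambda<1$, and put $\delta=\limsup_{k,j\to\infty}|X^k-\tilde X^j|$ for two independent runs. By (5), (C.1) and (C.4),

$$\limsup_{k,j\to\infty}\tau\|N_k-\tilde N_j\|\le\sqrt\Lambda\,\delta .$$

Up to a vanishing error, $Y_\varsigma^k$ is a convex combination of the $N_i$ with $i\ge k/2$. Hence $\delta\le\sqrt\Lambda\,\delta$, so $\delta=0$ and the sampler collapses.

The common limit is $X^\infty=\sqrt\varsigma N_\infty$. By (3) and (5),

$$|X^\infty|^2=\frac{\tau^2}{r-1}\cdot\frac{2-\tau^2+|X^\infty|^2}{2},$$

which gives (6). ∎

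### C.4 Copying at training conditions

The following inequality holds at every distance from the training sample.

**Lemma C.2.** *Let $|e|=1$, and let $z$ have norm $s$ and cosine $u$ with $e$. Put $\phi=s\Gamma(u)$. If $0<\beta\le2/(\kappa+1)$, then*

$$\beta(1-\phi)^2+\frac{s^2-\phi^2}{\kappa}\le|z-e|^2 .$$

*Proof.* We have $|z-e|^2=(1-su)^2+s^2(1-u^2)$ and $1-\phi=(1-su)+s(u-\Gamma(u))$. Use $\beta(a+b)^2\le a^2+\frac\beta{1-\beta}b^2$ and $\frac\beta{1-\beta}\le\frac2{\kappa-1}$. It remains to show

$$\frac2{\kappa-1}(u-\Gamma(u))^2+\frac{1-\Gamma(u)^2}\kappa\le1-u^2 .$$

Since $\Gamma$ is odd, we may take $u\in[0,1]$. Then $\Gamma(u)\le u$, and Jensen's inequality gives $\Gamma(u)\ge u^\kappa$. The left side decreases in $\Gamma(u)$ on this range, so it suffices to substitute $u^\kappa$. The right side minus the left side then vanishes at $u=1$ and has derivative

$$-\frac{2(\kappa+1)}{\kappa-1}\,u\,(1-u^{\kappa-1})^2\le0. \qquad ∎$$

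*Proof of copying in Theorem 4.2(3).* Let $z_\infty$ be the input map with $a=1$. Put $z=z_\infty(X^k)$ and $e=z_\infty(X_\star)$, so that $|e|=1$ and $|z-e|^2=\Delta_k/2$. We have

$$\|J_k-\xi\|^2=(1-\omega_k)^2+\gamma_{kk}|F_k|^2 .$$

As $k\to\infty$, $\rho_k\to0$ and $\bar R_k\to R(e)$. By (3), $\langle R(z),R(e)\rangle=v\phi$ and $|R(z)-\phi R(e)|^2=v(s^2-\phi^2)$. Using (C.1) and (C.4),

$$\tau\|J_k-\xi\|\le\tau\Big[(1-\phi)^2+\frac{s^2-\phi^2}{r-1}\Big]^{1/2}+\varepsilon_k\big(1+\sqrt{\Delta_k}\big),$$

where $\varepsilon_k\to0$. This sequence can be chosen to depend only on $\varrho$, $\sigma_0$ and $\eta$, because $\rho_k^2\le S_k/v_k$ and $\tau^2/(r-1)\le2/\kappa$.

Apply Lemma C.2 with $\beta=\min\{2/(\kappa+1),(r-1)/\kappa\}$. This gives

$$\tau\|J_k-\xi\|\le(q+\varepsilon_k)\sqrt{\Delta_k}+\varepsilon_k,\qquad q^2=\max\Big\{\Lambda,\ \frac{(\kappa+1)\tau^2}4\Big\}. \tag{C.5}$$

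The assumptions $r>r_\star$ and $\mathrm{SNR}>(\kappa-3)/4$ say exactly that $q<1$. By (C.3) with $J=\xi$, $\Delta_k\to0$. ∎

### C.5 The plain network and the training loss

*Proof of the second claim of Proposition 4.3.* All constants here are uniform over $(c,\psi_y,r)$ with $r>1$ and $\Lambda\le\Lambda_0$. We use $P^k$, $Y^k$ and $\mathcal Y_k$ from Appendix C.3, with $J=\xi$. Now $Y^k$ moves toward $J_k/\ell_k$ with weight $\eta m_k\ell_k$.

Since $\|\varrho(sg)-s\varrho(g)\|\le C|s-1|$, the plain values of $\ell$ and $R$ differ from the homogeneous ones by at most $C\big||z|-1\big|$. For $\Delta_k\le1$,

$$\big||z^k|-1\big|\le C\big(\tau\sqrt{\Delta_k}+\Delta_k+h_k\big).$$

Combining these bounds with (C.5), we find $q'<1$, $\delta>0$ and a sequence $\varepsilon'_k\to0$ with the following property. If $\tau\le\delta$, $\sqrt{\Delta_k}\le2\delta$ and $k$ is large, then

$$\tfrac12\le\ell_k\le\tfrac1\eta,\qquad \tau\|J_k/\ell_k-\xi\|\le q'\sqrt{\Delta_k}+\varepsilon'_k .$$

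Choose a large $K$ with $2\sigma_K+\sup_{k\ge K}\varepsilon_k'\le(1-q')\delta$. Suppose that

$$|P^K|^2\le3\sigma_K^2\quad\text{and}\quad\mathcal Y_K\le\delta. \tag{C.6}$$

The noise injected from step $K$ on has total variance at most $\sigma_K^2$. By induction, $|P^k|\le2\sigma_K$ and $\mathcal Y_k\le\delta$ for all $k\ge K$. Then $|P^k|\to0$, and the argument of (C.3), with $m_{\min}/2$, gives $\Delta_k\to0$.

It remains to verify (C.6) for small $\tau$. For $k\le K$, the bound $\gamma_{kk}\le1/S_k$ keeps $P_\varsigma^k$ and $Y_\varsigma^k$ uniformly bounded in $L^2$. So $\mathcal Y_k\to0$ as $\tau\to0$. Also, $\mathcal M[1-m_k]\le\tau^2/\sigma_k^2\to0$. If $|P^k|^2\to\sigma_k^2$, as is true for $k=0$, then $|z^k|\to1$ and $\ell_k\to1$. Hence

$$|P^{k+1}|^2\to(1-\eta)^2\sigma_k^2+\eta\sigma_{k+1}^2=\sigma_{k+1}^2 .$$

Induction up to $K$ gives (C.6). ∎

*Proof of Proposition 4.4.* We first recover Kim and Lee's formula for the loss. With all $n$ pairs included, substituting the minimizer gives

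$$\mathcal L^k_{\rm train}=1-d^{-1}\operatorname{tr}(V_k^\top Q_kV_k)-\lambda d^{-1}\operatorname{tr}(V_k^\top Q_k^2V_k).$$

By Lemma B.1 we may use the surrogate. There the last term is at most $\lambda/S_k$, and the proof of Lemma B.2 gives $V_k^\top Q_kV_k=TE=M_k+o(1)$. So $\operatorname{Lim}\mathcal L^k_{\rm train}=\mathcal M[1-m_k]$.

For $r>1$, (C.1) gives the stated $L_0$, which is strictly decreasing in $r$. For $r\le1$, Appendix C.1 gives the larger value $\mathcal M[\mathbf 1_{\varsigma>0}]$. At $r=r_\star$, we have $L_0=\mathcal M[\varsigma/(\tau^2+\varsigma)]$. This equals $1/2$ in Gaussian denoising and $\tau^2/(1+\tau^2)=1/(2+\mathrm{SNR})$ in super-resolution. ∎
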